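# Rank-Aware ℓ₁ Equivalence for Multiple Measurement Vectors Is Intractable under a Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the noiseless multiple measurement vector (MMV) problem, the rank $r$ of the data raises the number $k$ of atoms that can be identified uniquely. Chen and Huo, who proved this, asked whether the rank can also improve the equivalence between the ℓ₀-norm and the ℓ₁-norm approaches. We study the exact ℓ₁ counterpart of their uniqueness condition, a null space property with $k-r+1$ unknown and $r-1$ known atoms. Under this property, there is always an inner norm, depending on the solution, for which the ℓ₁-norm approach is exact.**

Our main result is that neither this norm nor the solution can be found in polynomial time on all such dictionaries, assuming that planted cliques in $N$-vertex graphs cannot be detected in time $N^{o(\log N)}$. This holds even when $k-r\le k^\epsilon$, the Spark exceeds any fixed power of $k$, and linear programming solves every single-vector problem with $k^{1/2-\epsilon}$ unknown atoms. The hard dictionaries are specially constructed, and $k$ is polylogarithmic in their size.

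Keywords: Multiple measurement vector, rank awareness, null space property, basis pursuit, planted clique.

## I. Introduction

Joint sparse representations arise when several measurements, such as successive snapshots of a sensor array, are generated by the same few sources [1], [2]. Given a dictionary $A\in\mathbb R^{m\times n}$, whose columns are called *atoms*, and data $B\in\mathbb R^{m\times L}$, the MMV problem is

$$\textbf{(P0):}\quad \min\ \mathcal R(X),\quad\text{subject to } AX=B,$$

where $\mathcal R(X)$ counts the nonzero rows of $X$. The case $L=1$ is the single measurement vector (SMV) problem. Let $x_i$ be the transpose of the $i$th row of $X$. Every *inner norm* $\mathfrak m(\cdot)$ on $\mathbb R^L$ gives a convex relaxation,

$$\textbf{(P1):}\quad \min\ \sum_i \mathfrak m(x_i),\quad\text{subject to } AX=B.$$

Let $Spark(A)$ be the least number of linearly dependent atoms, and let $r=Rank(B)$. Chen and Huo [1, Theorem 2.4] proved that a solution with at most $k$ nonzero rows is the unique solution to **(P0)** if

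$$k<[Spark(A)-1+r]/2. \tag{1.1}$$

Their conditions for the equivalence of **(P0)** and **(P1)** do not improve with $r$. They expressed the hope that such an improvement exists, and asked whether knowledge of $X$ or $B$ can be used to choose a better inner norm.

Much subsequent work pursues this goal. Davies and Eldar [3] showed that (1.1) is sharp, and that the usual mixed norms and simultaneous orthogonal matching pursuit gain nothing from the rank in the worst case. When $r=k$, MUSIC attains (1.1) [4], [3]. For $r<k$, rank-aware subspace and greedy methods have guarantees under restricted isometry conditions or for random dictionaries [5]–[8]. Petrosyan et al. [9], [10] proposed a nonconvex objective whose inner norm varies with the unknown matrix.

This leaves a basic question. Condition (1.1) says that, for uniqueness, MMV of rank $r$ behaves like SMV with $k-r+1$ unknown atoms and $r-1$ known ones. *If ℓ₁ minimization solves all these SMV problems, can the MMV problem be solved efficiently?* For $r=1$ the answer is yes by definition, and for $r=k$ it is yes by MUSIC.

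In this paper, we show that the answer in general is no, assuming the planted clique hypothesis of [11]. A suitable inner norm always exists (Theorem 2.2). However, even for $r\ge k-k^\epsilon$, no polynomial-time algorithm can find, on every such dictionary, a single nonzero $k$-sparse vector $x$ with $Ax$ in the range of $B$ (Theorem 3.2). The obstruction therefore applies to every efficient method, including those that adapt the norm to the data.

Hardness results for sparse vectors [12], [13], and for decoding under a uniqueness promise [14], concern a single vector. They cannot give this conclusion, since our single-vector problems are easy. Hardt and Moitra [15] proved a hardness result for the related problem of robust subspace recovery, without a null space promise. To our knowledge, Theorem 3.2 is the first lower bound for MMV against all polynomial-time algorithms on dictionaries for which the corresponding SMV problems are solved by ℓ₁ minimization.

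Section II introduces the rank-aware condition and proves the equivalence. Section III states the main result. Sections IV and V contain its proof. Section VI discusses its scope, and Section VII concludes.

## II. A Rank-Aware Null Space Property

### A. Formulation

For an index set $I$, let $v_I$ be the restriction of $v$ to $I$, and let $I^c$ be the complement of $I$. The following is the null space property [16] in its form for partially known supports [17], [18].

*Definition 2.1:* Matrix $A$ has property $\mathcal N(s,f)$ if

$$\|v_I\|_1<\|v_{(I\cup T)^c}\|_1 \tag{2.1}$$

for every nonzero $v\in Null(A)$ and all disjoint sets $I,T$ with $|I|\le s$ and $|T|\le f$. For $\theta<1$, it has property $\mathcal N_\theta(s,f)$ if, in addition, the left side is always at most $\theta$ times the right side.

Suppose that $A$ has $\mathcal N(s,f)$, that $|T|\le f$, and that the support of $x$ outside $T$ is a set $I$ with $|I|\le s$. Then $x$ is the unique solution to the linear program

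$$\min\ \|w_{T^c}\|_1,\quad\text{subject to } Aw=Ax. \tag{2.2}$$

Indeed, $\|(x+v)_{T^c}\|_1\ge\|x_{T^c}\|_1-\|v_I\|_1+\|v_{(I\cup T)^c}\|_1$.

Property $\mathcal N(s,f)$ implies $Spark(A)>2s+f$. Otherwise, take a null vector with at most $2s+f$ nonzeros, let $I$ hold its $s$ largest entries and $T$ the next $f$; then (2.1) fails.

We study the condition

$$\textbf{(R):}\quad A \text{ has property } \mathcal N(k-r+1,\ r-1).$$

If $\|\cdot\|_1$ is replaced by $\|\cdot\|_0$ in (2.1), condition **(R)** becomes $Spark(A)>2k-r+1$, which is exactly (1.1).

### B. Equivalence

*Theorem 2.2 (Equivalence):* Suppose that $B=AX$, $\mathcal R(X)\le k$, $r=Rank(B)\ge1$, and **(R)** holds.

1) Matrix $X$ is the unique solution to **(P0)**.
2) There is an invertible matrix $W$, depending on $X$, such that $X$ is the unique solution to **(P1)** with $\mathfrak m(x)=\|W^Tx\|_1$.
3) Given the indices of any $r-1$ nonzero rows of $X$, linear programming recovers $X$.

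**Proof.** Condition **(R)** implies (1.1), which gives 1). It also implies that any $k$ atoms are independent, so $Rank(X)=r$.

Choose $r$ independent rows of $X$, and choose $W$ so that these rows of $XW$ form $[I_r,0]$. Every column of $XW$ then has at most $k-r+1$ nonzeros. Problem **(P1)** separates into the programs (2.2), with $T=\emptyset$, for the columns of $XW$. This gives 2).

For 3), apply (2.2) to each column of $X$, with $T$ the given indices. □

### C. Mutual incoherence

For contrast with the main result, we record that **(R)** becomes tractable if $\|v_I\|_1$ is replaced by the cruder quantity $|I|\,\|v\|_\infty$. The programs below are of the type used in [19] to bound the Spark and in [20] to find sparse vectors in a subspace.

*Proposition 2.3:* Let $B=AX$, $\mathcal R(X)\le k$, and $r=Rank(B)\ge1$. Suppose that

$$(k-r+1)\|v\|_\infty<\|v_{T^c}\|_1 \tag{2.3}$$

for all nonzero $v\in Null(A)$ and all $|T|\le k$. Then $X$ can be found by solving at most $nk$ linear programs.

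**Proof.** Condition (2.3) implies **(R)**. Let $S$ index the nonzero rows of $X$. Suppose that a proper subset $T$ of $S$ is known, starting from $T=\emptyset$. For $j\notin T$, compute

$$\lambda_j=\min\{\|w_{T^c}\|_1:\ w_j=1,\ Aw\in Range(B)\}.$$

Every feasible $w$ is the sum of a vector in $Range(X)$ and a null vector $v$. If $j\notin S$, then $v_j=1$, so $\lambda_j>k-r+1$ by (2.3).

The restriction of $Range(X)$ to $S\setminus T$ is a nonzero subspace of codimension at most $k-r$. It therefore contains a nonzero vector with at most $k-r+1$ nonzeros. Dividing by its largest entry in magnitude gives $\lambda_j\le k-r+1$ for some $j\in S\setminus T$.

Hence an index minimizing $\lambda_j$ belongs to $S$. Add it to $T$, and stop when the atoms in $T$ span the columns of $B$. □

If the atoms are normalized and have mutual incoherence $M$, then null vectors satisfy $\|v\|_1\ge(1+1/M)\|v\|_\infty$. Thus (2.3), and with it **(R)**, holds when $k<(1/M+r)/2$. This is the uniqueness bound of [1, Corollary 2.6].

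## III. Intractability

### A. Formulation

Let $G(N,1/2)$ be the random graph on $N$ vertices in which each edge is present independently with probability $1/2$. To *plant* a clique of size $p$, choose $p$ vertices uniformly at random and join all of them. We use the following assumption, formulated by Manurangsi, Rubinstein, and Schramm [11]. It says that the known quasi-polynomial search is essentially optimal.

*Hypothesis 3.1:* There is a $\delta\in(0,1/2)$ for which no randomized algorithm with running time $N^{o(\log N)}$ accepts $G(N,1/2)$ with probability at most $1/3$, and accepts $G(N,1/2)$ with a planted clique of size $\lceil N^\delta\rceil$ with probability at least $2/3$.

### B. Main result

*Theorem 3.2:* Assume Hypothesis 3.1. Fix $\epsilon\in(0,1/2)$ and an integer $\gamma\ge2$. There is a $\theta<1$ with the following property. Consider rational inputs $(A,B,k)$ such that

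1) $B=AX$ for some $X$ with $\mathcal R(X)\le k$;
2) $r=Rank(B)\ge\max\{1,\,k-k^\epsilon\}$;
3) $A$ has $\mathcal N_\theta(s,k^\gamma)$, where $s=\max\{k-r+1,\lfloor k^{1/2-\epsilon}\rfloor\}$.

No randomized polynomial-time algorithm finds, with probability at least $2/3$ on every such input, a nonzero vector $x$ with $\|x\|_0\le k$ and $Ax\in Range(B)$.

Condition 3) implies **(R)** and $Spark(A)>k^\gamma$. Any nonzero column of $X$ is an acceptable output. Together with Theorem 2.2, this gives the following.

*Corollary 3.3:* Assume Hypothesis 3.1. No randomized polynomial-time algorithm can do any one of the following on all instances satisfying the assumptions of Theorem 2.2: solve **(P0)**; find a matrix $W$ as in part 2); find the indices of $r-1$ nonzero rows of $X$.

### C. Comparison between SMV and MMV

A hard SMV instance can be given any rank by appending known atoms. Such instances do not prove Theorem 3.2, because under **(R)** they would be solved by (2.2). The difficulty here must be of another kind. The range of $B$ has a basis whose members are each decoded by ℓ₁ minimization, and the reduction must hide all such members.

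Section IV produces a graph that is sparse on small sets, apart from one hidden clique. Section V turns the small cliques of this graph into atoms. One block of rows forces null vectors to be spread out off the true support. A second block, built from skew-symmetric matrices, controls them on the true support, although the reduction does not know that support.

Throughout, $t\ge23$ is a fixed odd integer, $\gamma\ge2$ is a fixed integer, and $\kappa$ is an integer tending to infinity. Inequalities are asserted for sufficiently large $\kappa$.

## IV. Isolating a Planted Clique

### A. Formulation

Let $H$ be a graph whose *nodes* are divided into $t\kappa$ classes, indexed by $(a,i)\in[t]\times[\kappa]$. Let $Q$ be a clique with one node in each class. Nodes in $Q$ are *true*, and the others are *false*.

*Definition 4.1:* The clique $Q$ is *$(z,\Delta)$-isolated* if every nonempty set $Z$ of at most $z$ false nodes contains a node with at most $\Delta$ neighbors in $Z\cup Q$.

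We obtain such a graph by the randomized graph product of [21]. It was shown in [11] that this product of $G(N,1/2)$ has no small dense subgraph. We need a version that holds in the presence of the planted clique.

Given a graph $\Gamma$ on $N$ *vertices*, set

$$p=\lceil N^\delta\rceil,\quad \kappa=\lceil\log_2N\rceil,\quad \ell=\lceil\kappa^{1-1/t}\rceil,\quad \pi=(p/N)^\ell.$$

Each class of $H$ consists of $\lfloor1/\pi\rfloor$ nodes. Each node is an independent, uniformly random $\ell$-tuple of vertices. Two distinct nodes are adjacent if every entry of one is equal or adjacent in $\Gamma$ to every entry of the other. We say that a node *lies in* a set of vertices if all its entries belong to that set.

### B. Isolation

Put $c_0=(4t+4)/\delta$, $h=N^{\delta/4}$, $z=2t\kappa^{t\gamma}$, and $\Delta=\lceil8c_0\kappa/\ell\rceil$. Since $\Delta=O(\kappa^{1/t})$, we have $\Delta^{t-1}\le\kappa$.

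*Lemma 4.2:* Let $\Gamma$ be $G(N,1/2)$ with a planted clique $P$ of size $p$. Let $\mathcal S$ be the event that

1) each class has exactly one node lying in $P$;
2) at most $c_0|Y|/\ell$ nodes lie in $Y$, for every vertex set $Y$ with $|Y|\le h$;
3) at most $c_0|F|$ nodes lie in $F\cup P$ but not in $P$, for every vertex set $F$ disjoint from $P$ with $|F|\le h$.

Then $\Pr(\mathcal S\mid P)\ge\frac12(2N)^{-2t}$. Conditioned on $\mathcal S$, the nodes in 1) form a $(z,\Delta)$-isolated clique $Q$ with probability $1-o(1)$.

**Proof.** A given class satisfies 1) with probability at least $(1-\pi)/e\ge1/4$. Hence 1) has probability at least $4^{-t\kappa}\ge(2N)^{-2t}$.

If the expected number of successes among independent trials is $\mu$, then at least $j$ successes occur with probability at most $\mu^j$. For a fixed $Y$, the expected count in 2) is at most

$$t\kappa(|Y|/p)^\ell\le N^{-\delta\ell/2}.$$

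For a fixed $F$, the expected count in 3) is at most

$$t\kappa\big[(1+|F|/p)^\ell-1\big]\le 2t\kappa\ell h/p\le N^{-\delta/2}.$$

In either case, a given set of size $j$ violates the bound with probability at most $N^{-\delta c_0j/2}=N^{-(2t+2)j}$. There are at most $N^j$ such sets. So 2) or 3) fails with probability at most $4N^{-2t-1}$, and the first claim follows.

Now fix $P$ and nodes satisfying $\mathcal S$. Pairs of vertices not contained in $P$ are still independent random edges. Suppose that $Z$ violates Definition 4.1. Let $F$ be the set of entries of nodes of $Z$ that are outside $P$, so that $1\le|F|\le z\ell\le h$. All nodes of $Z\cup Q$ lie in $F\cup P$. By 1) and 3), at most $z'=c_0z\ell+t\kappa$ nodes do so.

Each vertex of $F$ is equal or adjacent to all entries of some $\Delta$ of these nodes. By 2), any $\Delta$ nodes have at least $\Delta\ell/c_0$ distinct entries. If $|F|=j$, there are at most $N^j(z')^{\Delta j}$ ways to choose $F$ and $\Delta$ nodes for each of its vertices. Each choice requires at least $j(\Delta\ell/c_0-1)/2$ specified random edges to be present.

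Since $\log z'=o(\ell)$, the failure probability is at most

$$\sum_{j\ge1}2^{\,j[\kappa+\Delta\log_2z'-(\Delta\ell/c_0-1)/2]}\le\sum_{j\ge1}2^{\,j[\kappa-\Delta\ell/(4c_0)]}\le\sum_{j\ge1}2^{-j\kappa}=o(1).$$

This proves the lemma. □

## V. From an Isolated Clique to a Dictionary

In Subsections A–E, $H$ is any graph with $t\kappa$ classes and $\nu\le\exp(\kappa^2/(7t))$ nodes. We assume that it has a $(z,\Delta)$-isolated clique $Q$, where $z=2t\kappa^{t\gamma}$ and $\Delta^{t-1}\le\kappa$. The construction uses $H$ and its classes, but not $Q$.

### A. Construction

Set

$$k=\kappa^t,\quad D=\kappa^6,\quad d=t\kappa D,\quad r=k-d,\quad \rho=\kappa^{(t-1)/2},\quad \beta=\frac1{64t^2}.$$

Note that $\rho\ge\kappa^{11}$.

The elements of $E=[\kappa]^t$ are called *types*. Let $\mathbf 1_e\in\mathbb R^E$ be the coordinate vector of a type $e$. The *slice* of a node $u$ in class $(a,i)$ is $E_u=\{e\in E:e_a=i\}$. It has $\rho^2$ elements.

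The atoms are indexed by the cliques $\tau=(u_1,\dots,u_t)$ of $H$ in which, for some type $e$, each $u_a$ belongs to class $(a,e_a)$. We call $e$ the type of $\tau$.

Draw the following objects. All signs are independent and uniform.

1) For each node $u$, a skew-symmetric $E\times E$ matrix $K_u$ supported on $E_u\times E_u$. Within this block, the entries above the diagonal are $\pm1/\rho$.
2) A $k\times d$ matrix $\Phi$ with columns indexed by $(a,i,j)\in[t]\times[\kappa]\times[D]$. The entry $\Phi_{e,(a,i,j)}$ is $\pm1$ if $e_a=i$, and zero otherwise.
3) For each atom $\tau$ and each $u\in\tau$, a vector $\xi_{\tau,u}\in\{\pm1\}^D$.

For $\tau$ of type $e$, define

$$c_\tau=\mathbf 1_e+\beta\sum_{u\in\tau}K_u\mathbf 1_e,$$

and let $C$ be the matrix with columns $c_\tau$. Let $\Psi$ have $D$ rows $(u,j)$ for each node $u$. If $u\in\tau$ is in class $(a,i)$, set

$$\Psi_{(u,j),\tau}=\xi_{\tau,u}(j)+\kappa^{-2}\Phi_{e,(a,i,j)}.$$

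All other entries of $\Psi$ are zero.

If $Rank(\Phi)<d$, the construction reports failure. Otherwise, compute a rational $r\times k$ matrix $\Lambda$ with $Null(\Lambda)=Range(\Phi)$, and output

$$A=\begin{bmatrix}\Lambda C\\ \Psi\end{bmatrix},\qquad B=\begin{bmatrix}I_r\\0\end{bmatrix}. \tag{5.1}$$

All entries are rational, and the running time is $\nu^{O(t)}$.

### B. Probabilistic preparation

Call an atom *true* if all its nodes are true, and *false* otherwise. There is exactly one true atom of each type. We thus identify the set $S$ of true atoms with $E$.

The columns of $C$ in $S$ form the matrix

$$\Pi=I+\beta K,\qquad K=\sum_{q\in Q}K_q.$$

Since $K$ is skew-symmetric, $\|\Pi w\|_2^2=\|w\|_2^2+\beta^2\|Kw\|_2^2$ and $w^T\Pi w=\|w\|_2^2$. Writing $\|\cdot\|$ for the spectral norm, we get

$$\|\Pi^{-1}\|\le1,\qquad w^T\Pi^{-1}w=\|\Pi^{-1}w\|_2^2. \tag{5.2}$$

Let $R_e$ be the inverse of the matrix obtained from $\Pi$ by deleting row and column $e$. Both statements in (5.2) also hold for $R_e$. Let $g_{u,e}$ be the vector $K_u\mathbf 1_e$ with its zero entry at $e$ deleted. Then $\|g_{u,e}\|_2^2=1-\rho^{-2}$ for $e\in E_u$.

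For a false atom $\tau$, define

$$x^\tau=\Pi^{-1}c_\tau .$$

We have $\|x^\tau\|_2\le1+t\beta\le2$.

Let $\Psi_Q$ consist of the $d$ rows of $\Psi$ at true nodes, identified with the columns of $\Phi$. Its columns in $S$ form the matrix

$$\Psi_{Q,S}=\Xi+\kappa^{-2}\Phi^T,$$

where each row of $\Xi$ has independent signs on a slice and zeros elsewhere. The matrices $\Xi$, $\Phi$, and the family $(K_u)$ are independent.

*Lemma 5.1:* With probability $1-o(1)$, all of the following hold.

1) $\|K\|\le8t$.
2) $\|R_eg_{u,e}\|_\infty\le\kappa/\rho$ and $|g_{u,e}^Tg_{u',e}|\le\kappa/\rho$, for all types $e$ and all nodes $u\ne u'$.
3) $|\xi_{\tau,u}^T\xi_{\tau',u}|\le\kappa^4$, for all distinct atoms $\tau,\tau'$ containing a node $u$.
4) The off-diagonal entries of $\Phi^T\Phi$, and all entries of $\Xi\Pi^{-1}\Phi$, have magnitude at most $\kappa\rho$. The entries of $\Pi^{-1}\Phi$ have magnitude at most $\kappa$.
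5) $\|\Xi x^\tau\|_\infty\le2\kappa$ and $\|\Phi^Tx^\tau\|_\infty\le2\kappa$, for all false atoms $\tau$.

**Proof.** Each entry or inner product in 2)–5) is a sum of independent signs, with coefficients independent of those signs. In 2), note that $R_e$ does not involve column $e$ of any $K_u$. By (5.2) and the norm bounds above, the coefficient vector always has ℓ₂ norm at most $1/\kappa$ times the stated bound.

By Hoeffding's inequality, each bound fails with probability at most $2e^{-\kappa^2/2}$. There are at most $\nu^{3t}\le e^{3\kappa^2/7}$ bounds, so all of them hold with probability $1-o(1)$.

For 1), take a $1/4$-net of the unit sphere of $\mathbb R^{E_q}$ with at most $9^{\rho^2}$ points. Then $\|K_q\|\le2\max w^TK_qw'$, where the maximum is over pairs of net points [22, Chapter 4]. Each $w^TK_qw'$ is a sum of independent signs with coefficient norm at most $1/\rho$. Hence

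$$\Pr(\|K_q\|>8)\le81^{\rho^2}e^{-8\rho^2}\le e^{-3\rho^2}.$$

For each $a$, the true nodes in classes $(a,1),\dots,(a,\kappa)$ have disjoint slices. So $\|K\|\le t\max_q\|K_q\|$, and 1) follows. □

In Subsections C–E, we assume the conclusions of Lemma 5.1. By part 4),

$$\|\Phi\alpha\|_2^2\ge(\rho^2-d\kappa\rho)\|\alpha\|_2^2\ge\tfrac12\rho^2\|\alpha\|_2^2 \quad\text{for all }\alpha. \tag{5.3}$$

In particular, the construction does not report failure.

### C. Null vectors off the true support

*Lemma 5.2:* Suppose that $\Psi v=0$. For every atom $\tau$ and every $u\in\tau$,

$$|v_\tau|\le2\kappa^{-2}\sum_{\tau'\ni u}|v_{\tau'}|. \tag{5.4}$$

Moreover, for every set $T$ of at most $2k^\gamma$ false atoms,

$$\|v_T\|_1\le(2t/\kappa)\|v_{S^c}\|_1. \tag{5.5}$$

**Proof.** Take the inner product of the $D$ equations at node $u$ with $\xi_{\tau,u}$. The vector $\xi_{\tau,u}$ itself contributes $\kappa^6v_\tau$. Every other $\xi_{\tau',u}$ contributes at most $\kappa^4|v_{\tau'}|$ in magnitude. The $\Phi$ term of each $\tau'\ni u$ contributes at most $\kappa^{-2}D|v_{\tau'}|=\kappa^4|v_{\tau'}|$. This gives (5.4).

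The atoms of $T$ contain at most $z$ false nodes. By repeated use of Definition 4.1, order these nodes so that each has at most $\Delta$ neighbors among the later nodes and $Q$. Assign each atom of $T$ to its first false node. At most $\Delta^{t-1}\le\kappa$ atoms are assigned to any node.

Apply (5.4) to each atom at its assigned node, and sum. Every atom containing a false node is false, and it contains only $t$ nodes. This gives (5.5). □

### D. Null vectors on the true support

The next lemma is the key step. By Cramer's rule, $x^\tau_e$ is the factor by which $\det\Pi$ changes when the true atom of type $e$ is replaced by $\tau$. If the columns were drawn independently, the two atoms would be interchangeable. Here the replacement destroys the skew symmetry between row $e$ and column $e$, and the determinant drops. The proof uses the standard device of deleting one row and one column.

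*Lemma 5.3:* If $\tau$ is a false atom of type $e$, then

$$0\le x^\tau_e\le1-\beta^2/4,\qquad |x^\tau_{e'}|\le\kappa/\rho\quad\text{for } e'\ne e.$$

**Proof.** Write $\tau=(u_1,\dots,u_t)$, and let $(q_1,\dots,q_t)$ be the true atom of type $e$. The set $J=\{a:u_a\ne q_a\}$ is nonempty. Put

$$g=\sum_ag_{q_a,e},\qquad \tilde g=\sum_ag_{u_a,e}.$$

Let $x'$ be $x^\tau$ with its entry at $e$ deleted. The equation $\Pi x^\tau=c_\tau$ reads

$$\begin{bmatrix}1&-\beta g^T\\ \beta g&R_e^{-1}\end{bmatrix}\begin{bmatrix}x^\tau_e\\x'\end{bmatrix}=\begin{bmatrix}1\\ \beta\tilde g\end{bmatrix}.$$

Solving it gives

$$x'=\beta R_e(\tilde g-x^\tau_e g),\qquad 1-x^\tau_e=\frac{\beta^2g^TR_e(g-\tilde g)}{1+\beta^2g^TR_eg}. \tag{5.6}$$

We have $g-\tilde g=\sum_{a\in J}(g_{q_a,e}-g_{u_a,e})$. By Lemma 5.1, part 2),

$$\big|g^T(g-\tilde g)-|J|\big|\le|J|(\rho^{-2}+2t\kappa/\rho)\le|J|/4.$$

Also $\|R_e-I\|\le\beta\|K\|\le8t\beta$, $\|g\|_2\le t$, and $\|g-\tilde g\|_2\le2|J|$. Hence

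$$|g^T(R_e-I)(g-\tilde g)|\le16t^2\beta|J|=|J|/4.$$

It follows that $1/2\le g^TR_e(g-\tilde g)\le3t/2$. The denominator in (5.6) lies in $[1,2]$, because $0\le g^TR_eg\le t^2$. Therefore $\beta^2/4\le1-x^\tau_e\le1$.

Finally, (5.6) and Lemma 5.1, part 2), give $\|x'\|_\infty\le2t\beta\kappa/\rho\le\kappa/\rho$. □

The dictionary contains only $r=k-d$ combinations of the rows of $C$. The next lemma shows that the rows at the true nodes make up for the missing $d$.

*Lemma 5.4:* If $Av=0$, then

$$\Big\|v_S+\sum_{\tau\notin S}v_\tau x^\tau\Big\|_\infty\le\frac\kappa\rho\|v_{S^c}\|_1.$$

**Proof.** Since $\Lambda Cv=0$, we have $Cv=\Phi\alpha$ for some $\alpha\in\mathbb R^d$. Thus

$$v_S+\sum_{\tau\notin S}v_\tau x^\tau=\Pi^{-1}\Phi\alpha. \tag{5.7}$$

Let $\Theta=\Psi_{Q,S}\Pi^{-1}\Phi$, and let $\Psi_{Q,\tau}$ be column $\tau$ of $\Psi_Q$. Multiplying (5.7) by $\Psi_{Q,S}$ and using $\Psi_Qv=0$, we obtain

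$$\Theta\alpha=\sum_{\tau\notin S}v_\tau\,(\Psi_{Q,S}x^\tau-\Psi_{Q,\tau}).$$

By Lemma 5.1, part 5), each vector in parentheses has entries of magnitude at most $2\kappa+2/\kappa+2\le3\kappa$. Hence

$$\|\Theta\alpha\|_2\le3\kappa\sqrt d\,\|v_{S^c}\|_1. \tag{5.8}$$

For a lower bound, note that $\|\Pi\|^2\le1+64t^2\beta^2\le2$. By (5.2) and (5.3),

$$\alpha^T\Phi^T\Pi^{-1}\Phi\alpha=\|\Pi^{-1}\Phi\alpha\|_2^2\ge\tfrac14\rho^2\|\alpha\|_2^2.$$

By Lemma 5.1, part 4), $\|\Xi\Pi^{-1}\Phi\|\le d\kappa\rho$. Since $d=t\kappa^7$ and $\rho\ge\kappa^{11}$,

$$\alpha^T\Theta\alpha\ge\Big(\frac{\rho^2}{4\kappa^2}-d\kappa\rho\Big)\|\alpha\|_2^2\ge\frac{\rho^2}{8\kappa^2}\|\alpha\|_2^2.$$

With (5.8), this gives $\|\alpha\|_2\le24\kappa^3\sqrt d\,\rho^{-2}\|v_{S^c}\|_1$. Using part 4) once more,

$$\|\Pi^{-1}\Phi\alpha\|_\infty\le\kappa\sqrt d\,\|\alpha\|_2\le\frac{24t\kappa^{11}}{\rho^2}\|v_{S^c}\|_1\le\frac\kappa\rho\|v_{S^c}\|_1.$$

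The lemma follows from (5.7). □

### E. Properties of the dictionary

*Theorem 5.5:* With probability $1-o(1)$, the matrices (5.1) have the following properties.

1) There is a matrix $X$ with $AX=B$ whose nonzero rows lie in $S$.
2) Matrix $A$ has $\mathcal N_\theta(\kappa^{(t-5)/2},k^\gamma)$, where $\theta=1-\beta^2/8$.
3) Every nonzero $x$ with $\|x\|_0\le k$ and $Ax\in Range(B)$ is supported on $S$, and has at least $\kappa^2/2$ nonzeros.

**Proof.** By Lemma 5.4, no nonzero null vector of $A$ is supported on $S$. The true atoms vanish in all rows at false nodes. In the remaining $r+d=k$ rows, they therefore form an invertible square matrix. Matrix $B$ also vanishes in the rows at false nodes. This proves 1).

Let $v$ be a nonzero null vector, so that $\|v_{S^c}\|_1>0$. Let $I,T$ be disjoint, with $|I|\le\kappa^{(t-5)/2}=\rho/\kappa^2$ and $|T|\le k^\gamma$. By Lemma 5.3,

$$\|x^\tau_{I\cap S}\|_1\le1-\beta^2/4+1/\kappa$$

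for every false atom $\tau$. Lemma 5.4 then gives

$$\|v_{I\cap S}\|_1\le(1-\beta^2/4+2/\kappa)\|v_{S^c}\|_1.$$

Applying (5.5) to $(I\cup T)\setminus S$, we obtain

$$\|v_I\|_1\le\Big(1-\frac{\beta^2}4+\frac{2t+2}\kappa\Big)\|v_{S^c}\|_1,\qquad \|v_{(I\cup T)^c}\|_1\ge\Big(1-\frac{2t}\kappa\Big)\|v_{S^c}\|_1.$$

For large $\kappa$, the ratio of these bounds is at most $\theta$. This proves 2).

For 3), write $Ax=Bw$. The null vector $x-Xw$ has at most $2k$ nonzeros, while $Spark(A)>k^\gamma\ge2k$. So $x=Xw$, which is supported on $S$. Also $\Psi x=0$. Applying (5.4) at an entry of largest magnitude gives $\|x\|_\infty\le2\kappa^{-2}\|x\|_0\|x\|_\infty$. □

### F. Proof of the main result

**Proof of Theorem 3.2.** Choose an odd $t\ge\max\{23,8/\epsilon\}$, and take $\theta$ from Theorem 5.5. Then

$$k-r=t\kappa^7\le k^\epsilon,\qquad \kappa^{(t-5)/2}\ge\max\{k-r+1,\ k^{1/2-\epsilon}\}.$$

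An instance with the properties in Theorem 5.5 therefore satisfies conditions 1)–3) of Theorem 3.2.

Suppose that a polynomial-time algorithm exists for these inputs. Given a graph $\Gamma$ on $N$ vertices, perform $N^{2t+1}$ independent trials of the following steps.

1) Sample $H$ as in Section IV, and construct $(A,B)$ by (5.1).
2) Run the algorithm twice, stopping each run at its time bound.
3) For each output $x$, collect the vertices occurring in the nodes of the atoms in its support. Accept if they form a clique of $\Gamma$ with at least $3\kappa$ vertices.

The graph $H$ has at most $t\kappa N^\ell=\exp(o(\kappa^2))$ nodes, as required in this section. The total time is $N^{O(\ell)}=N^{o(\log N)}$.

If $\Gamma=G(N,1/2)$, the probability that it has a clique of size $3\kappa$ is at most $N^{3\kappa}2^{-3\kappa(3\kappa-1)/2}=o(1)$. So the test accepts with probability $o(1)$.

Now let $\Gamma$ have a planted clique $P$. By Lemma 4.2, the event $\mathcal S$ occurs in some trial with probability $1-o(1)$. This event depends only on $P$ and the sampled nodes. Hence, in the first such trial, $(\Gamma,H)$ has the conditional distribution considered in that lemma. With probability $1-o(1)$, the clique $Q$ is isolated and the conclusions of Theorem 5.5 hold. One of the two runs then returns a valid $x$ with probability at least $8/9$.

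The support of this $x$ consists of at least $\kappa^2/2$ true atoms. Since $j$ nodes form at most $j^t$ atoms, these atoms contain at least $\kappa^{2/t}/2$ distinct true nodes. By part 2) of Lemma 4.2, these nodes contain at least

$$\frac{\kappa^{2/t}\ell}{2c_0}\ge\frac{\kappa^{1+1/t}}{2c_0}\ge3\kappa$$

distinct vertices, all in $P$. The test accepts with probability at least $8/9-o(1)$, which contradicts Hypothesis 3.1. □

## VI. Discussion

### A. Better inner norms?

The question raised in [1] has two different answers under **(R)**. With knowledge of $X$, the ℓ₁ norm in a suitable basis makes **(P1)** exact. With knowledge of $A$ and $B$ only, Hypothesis 3.1 rules out every scheme that selects an inner norm and minimizes the relaxation in polynomial time, if the scheme is to succeed on all such dictionaries. The same holds for nonconvex objectives: one whose minimizer is always $X$ under **(R)** cannot be minimized exactly in polynomial time.

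Theorem 3.2 also differs from the hardness of *verifying* the null space property [23]. Here the property is promised, and recovery is still hard.

### B. Normalized atoms

The result does not rely on unequal atom lengths. Scale $\Lambda$ so that every column of $\Lambda C$ has length at most one. All atoms then have length $\sqrt{tD}\,(1+O(\kappa^{-2}))$. Normalizing them changes the ratio of the two sides of (2.1) by a factor $1+O(\kappa^{-2})$, which is absorbed in the proof of Theorem 5.5.

### C. Scope and open problems

Theorem 3.2 is conditional, and we do not prove NP-hardness. The hypothesis is used only to obtain graphs with a hidden isolated clique; Theorem 5.5 is unconditional. The hard dictionaries are specially constructed, $k$ is polylogarithmic in their size, and $\theta$ is a constant close to one. Nothing is implied for Gaussian dictionaries or for those with a restricted isometry property.

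Under **(R)**, the problem is solvable in polynomial time when $r$ is bounded, by enumerating $r-1$ atoms in Theorem 2.2. It is also solvable when $k-r$ is bounded, by the reduced search of [3]. Our lower bound concerns $k-r\le k^\epsilon$. We leave open the case in which $r/k$ is a fixed constant in $(0,1)$, and the question of whether the order $k^{1/2-\epsilon}$ in Theorem 3.2 can be raised.

## VII. Conclusion

The rank-dependent uniqueness condition for MMV has an exact ℓ₁ counterpart, under which **(P0)** is equivalent to **(P1)** for a suitable inner norm. Under the stronger mutual incoherence condition, the rank can be exploited by linear programming. Under the null space condition itself, and assuming Hypothesis 3.1, no polynomial-time algorithm recovers the solution on every dictionary, even at nearly full rank.

## References

[1] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, no. 12, pp. 4634–4643, 2006.

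[2] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 53, no. 7, 2005.

[3] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, no. 2, 2012.

[4] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. ICASSP*, 1996.

[5] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, no. 6, 2012.

[6] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing," *IEEE Trans. Inform. Theory*, vol. 58, no. 1, pp. 278–301, 2012.

[7] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, vol. 19, no. 7, pp. 427–430, 2012.

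[8] J. Kim, J. Wang, L. T. Nguyen, and B. Shim, "Joint sparse recovery using signal space matching pursuit," arXiv:1912.12804.

[9] A. Petrosyan, H. Tran, and C. Webster, "Reconstruction of jointly sparse vectors via manifold optimization," arXiv:1811.08778.

[10] A. Petrosyan, K. Pieper, and H. Tran, "Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: algorithm and analysis," arXiv:2311.12282.

[11] P. Manurangsi, A. Rubinstein, and T. Schramm, "The strongish planted clique hypothesis and its consequences," in *Proc. ITCS*, 2021.

[12] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, no. 2, 1995.

[13] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[14] S. Kudria and J. Luo, "Hardness of unique shortest vectors and bounded distance decoding," arXiv:2611.09497.

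[15] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[16] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, no. 1, 2009.

[17] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, no. 9, 2010.

[18] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM J. Imaging Sci.*, vol. 3, no. 3, 2010.

[19] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Nat. Acad. Sci.*, vol. 100, pp. 2197–2202, 2003.

[20] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[21] P. Berman and G. Schnitger, "On the complexity of approximating the independent set problem," *Inform. and Comput.*, vol. 96, no. 1, 1992.

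[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[23] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Trans. Inform. Theory*, vol. 60, no. 2, 2014.
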